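\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\PR}{\mathbb P\mathbb R^k}
\newcommand{\eps}{\varepsilon}
\newcommand{\0}{\mathbf 0}
\newcommand{\cM}{\mathcal M}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{defi}[theo]{Definition}
\theoremstyle{definition}
\newtheorem{exam}[theo]{Example}

\title{Products of Random Matrices in the (max,+) Algebra:\\ a Gap Criterion for Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $x(n+1)=A(n)\otimes x(n)$, where $\{A(n)\}$ is a stationary ergodic sequence of (max,+) matrices with a finite entry in each row. Mairesse characterized coupling in finite time with a unique stationary regime, assuming that some product of the matrices has a bounded projective image with positive probability. We remove this assumption, and we require neither irreducibility nor a fixed structure. If the differences between the row maxima of $A(0)$ are integrable, the system couples if and only if a \emph{gap}, computed from the row maxima and the $2\times2$ minors of $A(N-1)\cdots A(0)$, has positive mean for some $N$. A variant involving tightness holds without moments. For i.i.d.\ matrices, coupling is shown to be equivalent to total variation convergence to a common law from all initial conditions. For strongly connected aperiodic event graphs with independent timings, we obtain an explicit graph criterion. For i.i.d.\ products of finitely many matrices with entries in $\Z[\sqrt2]$, coupling is undecidable.
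\end{abstract}

\section{Introduction}

This paper is about the recursion
\begin{equation}\label{eq-rec}
x_i(n+1)=\max_j\,\bigl(A_{ij}(n)+x_j(n)\bigr),\qquad x(0)=u\in\R^k,
\end{equation}
which reads $x(n+1)=A(n)\otimes x(n)$ in the (max,+) algebra. It governs the daters of event graphs, task graphs and many queueing networks \cite{BCOQ}. The matrices $A(n)$ form a stationary ergodic sequence. Their entries may be $-\infty$, but each row has a finite entry, so that $x(n)$ stays finite.

The ratios $x_i(n)/n$ give throughputs. The differences $x_i(n)-x_j(n)$ give waiting times and idle times, and they are our subject. The system \emph{couples} if, from every initial condition, these differences coincide after a finite time with one and the same stationary sequence.

\medskip
Two classes of systems are understood. For open systems with a fixed structure, Baccelli \cite{Ba} compares the Lyapunov exponents of the strongly connected components. For closed systems, Mairesse \cite{Ma} proves that coupling occurs if and only if some product of the matrices has rank 1 with positive probability. The necessity relies on his condition II: some product has a bounded projective image with positive probability. He shows by an example that the equivalence fails without it.

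The rank 1 condition is now called the memory loss property. Merlet proved that it is generic \cite{MeMLP} and derived limit theorems from it \cite{MeCLT}. He also studied orbits under condition II when it fails \cite{MeSG}, and he settled the convergence of $x(n)/n$ for integrable i.i.d.\ matrices with no fixed structure \cite{MeCT}. To our knowledge, no necessary and sufficient condition for coupling was available for general matrices.

\medskip
We attach to each matrix $C$ a number $G(C)$, its gap, which is infinite exactly when $C$ has rank 1. Our main result (Theorem \ref{th-main}) assumes only that the differences between the row maxima of $A(0)$ are integrable. It states that the system couples if and only if
\[
E\,G\bigl(A(N-1)\otimes\cdots\otimes A(0)\bigr)>0\quad\text{for some }N.
\]
The growth rate of the gap gives the asymptotics of the coupling time from distant initial conditions. When the row maxima themselves are integrable, the criterion says that all coordinates grow at the same rate and that a second Lyapunov exponent lies strictly below the first. Theorem \ref{th-gen} is a version without moments, and it contains Mairesse's equivalence.

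For i.i.d.\ matrices we also strengthen the converse, with no moment or structure assumption. Coupling compares trajectories driven by the same matrices, so it looks stronger than any statement about laws. We show that it follows from total variation convergence to a common law, and even from $\varphi$-irreducibility together with the existence of an invariant law (Theorem \ref{th-tv}). If the invariant law is merely unique, coupling occurs from almost every initial condition for that law (Theorem \ref{th-ae}).

Finally, we ask when the criterion can be checked. For strongly connected aperiodic event graphs with independent timings, we replace it by a condition on a single critical graph (Theorem \ref{th-eg}). No algorithm can check it in general, even for finitely many $16\times16$ matrices with finite entries in $\Z[\sqrt2]$ (Theorem \ref{th-und}).

\medskip
Section \ref{se-mod} describes two models. Section \ref{se-alg} introduces the gap, and Section \ref{se-reg} fixes the notions of stability. The criteria are given in Section \ref{se-res} and the converse results for i.i.d.\ matrices in Section \ref{se-conv}. The longer proofs are in the Appendix.

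\section{Two Motivating Models}\label{se-mod}

\subsection{Event graphs with independent timings}\label{ss-eg}
Take a strongly connected directed graph on $\{1,\dots,k\}$. Assume that its cyclicity, the gcd of the lengths of its circuits, is 1. Set
\[
A_{ij}(n)=\sigma_i(n)+\tau_{ij}(n)\ \text{ if $j\to i$ is an arc},\qquad A_{ij}(n)=-\infty\ \text{ otherwise}.
\]
The real random variables $\sigma_i(n)$ and $\tau_{ij}(n)$ are the \emph{timings}. They are mutually independent and their laws do not depend on $n$. This is an event graph with one token per place, firing times $\sigma_i$ and holding times $\tau_{ij}$. The cyclic Jackson network of \cite[\S2.2]{Ma}, with independent servers and one customer per queue, is an instance. Sufficient conditions for coupling are classical \cite{Ba,BCOQ}, and the cyclic network is treated in \cite{Ma}. We shall give the exact condition for every such graph and all laws.

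\subsection{A task graph with alternating precedences}\label{ss-alt}
The following model is Example 8.1 of \cite{Ma}. The matrices alternate, with a uniform random phase, between
\[
F=\begin{pmatrix}-\infty&0\\0&1\end{pmatrix}\quad\text{and}\quad F'=\begin{pmatrix}0&0\\1&-\infty\end{pmatrix}.
\]
Both are irreducible. No product of consecutive matrices has rank 1, or even a bounded projective image, and yet the system couples. A general criterion has to account for this.

\section{(max,+) Algebra}\label{se-alg}

We write $\eps=-\infty$, $a\oplus b=\max(a,b)$ and $(CD)_{ij}=\max_l(C_{il}+D_{lj})$. The signs $+$ and $-$, and products of real numbers, keep their usual meaning. The vector $(0,\dots,0)$ is denoted by $\0$. Let $\cM$ be the set of $k\times k$ matrices over $\R\cup\{\eps\}$ with a finite entry in each row.

The projective space $\PR$ is the quotient of $\R^k$ by the constant vectors, and $\pi$ is the quotient map. It is a normed vector space for $|u|=\max_iu_i-\min_iu_i$. We set $d(u,v)=|u-v|$ and $\cB_R=\{u:|u|\le R\}$. Each $C\in\cM$ acts on $\PR$, and $d(Cu,Cv)\le d(u,v)$ \cite[Prop.~3.8 and \S8]{Ma}. In particular,
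\begin{equation}\label{eq-sub}
|Cu|\le|C\0|+|u|.
\end{equation}
The matrix $C$ has \emph{rank 1} if $C_{ij}=a_i+b_j$ for some vectors $a,b$, or equivalently if its action on $\PR$ is constant.

Let $D_R(C)$ be the diameter of $C\cB_R$ for $d$. Let $c_j^R$ be the vector equal to $0$ at $j$ and to $-R$ elsewhere. The next argument comes from the proof of \cite[Lemma 9.1]{Ma}.

\begin{lemm}\label{le-hull}
$D_R(C)=\max_{j,j'}d(Cc^R_j,Cc^R_{j'})$.
\end{lemm}
\begin{proof}
If $u\in\cB_R$, then $u=\bigoplus_j(u_j+c_j^R)$, so $Cu=\bigoplus_j(u_j+Cc_j^R)$. Now use $d(a\oplus b,w)\le\max(d(a,w),d(b,w))$ in each argument of $d$.
\end{proof}

\begin{defi}[gap]
Let $C\in\cM$ and $\eta\ge0$. A quadruple $(i,j,i',j')$ is \emph{$\eta$-regular} for $C$ if
\[
C_{ij}+C_{i'j'}>C_{ij'}+C_{i'j}+\eta .
\]
Let $\Lambda_\eta(C)$ be the maximum of $C_{ij}+C_{i'j'}$ over the $\eta$-regular quadruples, with $\max\emptyset=-\infty$. Let $m(C)=\min_i\max_jC_{ij}$. We set
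\[
G_\eta(C)=2m(C)-\Lambda_\eta(C)\in(-\infty,+\infty].
\]
The \emph{gap} of $C$ is $G(C)=G_0(C)$, and ``regular'' means $0$-regular.
\end{defi}

Thus $\Lambda_0$ is the largest nonsingular $2\times2$ minor. It plays the part of $\log\|\wedge^2C\|$ in the classical theory \cite{BL}. Note that $G_\eta(C)\ge-2|C\0|$. Part (a) below adapts the multiplicativity of nonsingular (max,+) permanents, see \cite{MeSG} and \cite[Prop.~3.2]{GIMM}.

\begin{prop}\label{pr-gap}
Let $C,D\in\cM$ and $u,v\in\R^k$.
\begin{enumerate}
\item[(a)] $\Lambda_\eta(CD)\le\Lambda_\eta(C)+\Lambda_\eta(D)$ and $G_\eta(CD)\ge G_\eta(C)+G_\eta(D)$.
\item[(b)] If $|u|+|v|<G_\eta(C)$, then $d(Cu,Cv)\le\eta$.
\item[(c)] $|Cu|\le\max\bigl(|C\0|+\eta,\ |u|-G_\eta(C)\bigr)$.
\item[(d)] If $C'_{ij}=C_{ij}+u_j-v_i$, then $G_\eta(C')\ge G_\eta(C)-2|u|-2|v|$.
\item[(e)] If $D_R(C)\le\eta$, then $G_\eta(C)\ge R-\eta-2|C\0|$.
\end{enumerate}
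\end{prop}
\begin{proof}
(a) Let $(i,j,i',j')$ be $\eta$-regular for $CD$. Write $(CD)_{ij}=C_{il}+D_{lj}$ and $(CD)_{i'j'}=C_{i'l'}+D_{l'j'}$. The sum $(CD)_{ij'}+(CD)_{i'j}$ is at least
\[
C_{il'}+C_{i'l}+D_{lj}+D_{l'j'}\quad\text{and at least}\quad C_{il}+C_{i'l'}+D_{lj'}+D_{l'j}.
\]
Hence $(i,l,i',l')$ is $\eta$-regular for $C$ and $(l,j,l',j')$ is $\eta$-regular for $D$. This gives the first inequality. The second follows since $m(CD)\ge m(C)+m(D)$.

(b) and (c). Normalize so that $\max u=\max v=0$. Given $i,i'$, choose $j,j'$ with $(Cu)_i=C_{ij}+u_j$ and $(Cv)_{i'}=C_{i'j'}+v_{j'}$. If $(i,j,i',j')$ is not $\eta$-regular, then
\begin{equation}\label{eq-swap}
(Cu)_i+(Cv)_{i'}\le C_{ij'}+v_{j'}+C_{i'j}+u_j+\eta\le(Cv)_i+(Cu)_{i'}+\eta .
\end{equation}
If it is $\eta$-regular, then
\begin{equation}\label{eq-reg}
(Cu)_i+(Cv)_{i'}\le\Lambda_\eta(C).
\end{equation}
All coordinates of $Cu$ are at least $m(C)-|u|$, and likewise for $v$. So the hypothesis of (b) excludes \eqref{eq-reg}, and \eqref{eq-swap} proves (b). For (c), take $v=\0$. Then $(Cu)_i-(Cu)_{i'}$ is at most $|C\0|+\eta$ under \eqref{eq-swap}, and at most $\Lambda_\eta(C)-2m(C)+|u|$ under \eqref{eq-reg}.

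(d) The two matrices have the same $\eta$-regular quadruples. Hence $\Lambda_\eta(C')\le\Lambda_\eta(C)+2\max u-2\min v$. Also $m(C')\ge m(C)+\min u-\max v$.

(e) Subtracting its maximum from each row does not change $D_R$. By (d), we may therefore assume $C\0=\0$. Then $m(C)=0$, all entries are nonpositive, and $(Cc_j^R)_i=\max(C_{ij},-R)$. For an $\eta$-regular quadruple we get
\[
\eta\ge d(Cc_j^R,Cc_{j'}^R)\ge C_{ij}+C_{i'j'}-\max(C_{ij'}+C_{i'j},-R).
\]
By regularity the last maximum must be $-R$. So $C_{ij}+C_{i'j'}\le\eta-R$.
\end{proof}

By (b) and (e), $G_\eta(C)=+\infty$ if and only if the projective image of $C$ has diameter at most $\eta$. In particular, $G(C)=+\infty$ if and only if $C$ has rank 1.

\section{Stationary Regimes}\label{se-reg}

Let $\theta$ be an invertible, measure preserving and ergodic shift on $(\Omega,\mathcal F,P)$. Let $A(n)=A(0)\circ\theta^n$, $n\in\Z$, take values in $\cM$. We set $A(m,n)=A(n-1)\cdots A(m)$, with $A(n,n)$ the identity. The solution of \eqref{eq-rec} is $x(n,u)=A(0,n)u$.

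\begin{defi}
A \emph{stationary regime} is a $\PR$-valued random variable $Z$ with $Z\circ\theta=A(0)Z$ a.s. The system \emph{converges} if there is such a $Z$ with $d(x(n,u),Z\circ\theta^n)\to0$ a.s.\ for each $u$. It \emph{couples} if, in addition, this distance a.s.\ vanishes for large $n$, for each $u$.
\end{defi}

Convergence is the pathwise form of $\eta$-coupling used in \cite[\S9]{Ma}. For $\eta\ge0$, consider the property
\begin{itemize}
\item[$(F_\eta)$] for all $u,v$, a.s., $d(x(n,u),x(n,v))\le\eta$ for large $n$.
\end{itemize}
Coupling implies $(F_0)$, and convergence implies $(F_\eta)$ for all $\eta>0$. By Lemma \ref{le-hull}, $(F_\eta)$ is automatically uniform:
\begin{equation}\label{eq-unif}
\text{a.s., for every $R$,}\quad D_R(A(0,n))\le\eta\ \text{ for large }n.
\end{equation}
So it extends to random initial conditions. It follows that a convergent system has only one stationary regime, since any two satisfy $d(Z,Z')\circ\theta^n\to0$.

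A \emph{weak regime} is a stationary ergodic sequence $(A(n),Z(n))_{n\in\Z}$, possibly on another probability space, where $\{A(n)\}$ has the given law and $Z(n+1)=A(n)Z(n)$ in $\PR$. The following construction is standard, compare \cite{AK}.

\begin{lemm}\label{le-weak}
If $\{\pi x(n,\0)\}$ is tight, there is a weak regime.
\end{lemm}
\begin{proof}
The set $\cM$ is open in $[-\infty,\infty)^{k\times k}$, hence Polish, and $(C,u)\mapsto Cu$ is continuous. The laws of the sequences $(A(m+n),\pi x(m+n,\0))_{n\ge0}$, $m\ge0$, are tight. A weak limit of their Ces\`aro means is shift invariant and has the right first marginal. It is carried by the closed set on which the recursion holds. Extend it to $\Z$. Since $\{A(n)\}$ is ergodic, almost every ergodic component is a weak regime.
\end{proof}

\section{Presentation of the Results}\label{se-res}

\subsection{Results from Mairesse \cite{Ma} and Baccelli \cite{Ba}}

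Condition II requires that, for some $N$, the projective image of $A(0,N)$ be bounded with positive probability.

\begin{theo}[{\cite[Theorem 7.5 and \S8]{Ma}}]\label{th-ma}
Under condition II, the system couples if and only if $P\{A(0,N)\text{ has rank }1\}>0$ for some $N$.
\end{theo}

Under the same condition, \cite[Theorem 7.4]{Ma} characterizes convergence by the existence of products approaching a rank 1 matrix.

The structure is \emph{fixed} if each entry of $A(0)$ is either a.s.\ finite or a.s.\ $\eps$. Suppose that this holds and that the finite entries are integrable. Each strongly connected component $K$ of the graph then has a Lyapunov exponent $\lambda_K$. It is the growth rate of the largest entry of the corresponding diagonal block of $A(0,n)$, and it is $-\infty$ if $K$ has no circuit. We shall use the following fact, see \cite{Ba} and \cite[Theorem 3.3]{MeCT}. It remains valid when some rows have no finite entry:
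\begin{equation}\label{eq-bac}
\tfrac1n\max_{i,j}A(0,n)_{ij}\longrightarrow\max_K\lambda_K\quad\text{a.s.}
\end{equation}
For a stable source $U$ feeding a component $K$, Baccelli obtains coupling if $\lambda_K<\lambda_U$ and divergence if $\lambda_K>\lambda_U$, see \cite[Theorem 6.3]{Ma}.

\subsection{Preliminary results}

Given a weak regime, let $z(n)$ be the representative of $Z(n)$ with first coordinate $0$. Set
\[
B_{ij}(n)=A_{ij}(n)+z_j(n)-(A(n)z(n))_i .
\]
This is a random version of the usual scaling by an eigenvector \cite{MeMLP,SSB}. The sequence $\{B(n)\}$ is stationary and ergodic, and $B(n)\0=\0$. Its products satisfy
\begin{equation}\label{eq-B}
\begin{aligned}
B(0,n)_{ij}&=A(0,n)_{ij}+z_j(0)-x_i(n,z(0)),\\
B(0,n)y&=x(n,z(0)+y)-x(n,z(0)).
\end{aligned}
\end{equation}
We call a sequence $\{X_n\}$ of extended real random variables tight if $\sup_nP\{|X_n|>R\}\to0$ as $R\to\infty$.

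\begin{prop}\label{pr-dich}
Let a weak regime and $\eta\ge0$ be given. Exactly one of the following holds.
\begin{enumerate}
\item $G_\eta(B(0,n))=0$ a.s.\ for all $n\ge1$, the sequence $\{G_\eta(A(0,n))\}$ is tight, and $(F_\eta)$ fails.
\item $G_\eta(A(0,n))/n$ tends in probability to a constant in $(0,+\infty]$, and $(F_\eta)$ holds.
\end{enumerate}
\end{prop}
\begin{proof}
The process $G_\eta(B(m,n))$ is nonnegative and superadditive. By Kingman's theorem \cite{Ki}, $G_\eta(B(0,n))/n$ tends a.s.\ to $g=\sup_nE\,G_\eta(B(0,n))/n$. By Proposition \ref{pr-gap}(d), each of $G_\eta(A(0,n))$ and $G_\eta(B(0,n))$ is at least the other minus $2|z(0)|+2|z(n)|$. This error term is tight.

If $g=0$, then $G_\eta(B(0,n))=0$ a.s.\ for all $n$. Proposition \ref{pr-gap}(e) gives $D_{\eta+1}(B(0,n))>\eta$. By \eqref{eq-B}, $D_R(A(0,n))>\eta$ for all $n$ when $R=\eta+1+|z(0)|$. So \eqref{eq-unif} fails, and we are in case 1.

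If $g>0$, then $G_\eta(B(0,n))\to\infty$ a.s. Proposition \ref{pr-gap}(b) and \eqref{eq-B} give $(F_\eta)$, and we are in case 2.
\end{proof}

\subsection{Stability of general models}

We begin with a statement that needs no moment.

\begin{theo}\label{th-gen}
Let $\{A(n)\}$ be stationary and ergodic in $\cM$. The system couples if and only if $\{\pi x(n,\0)\}$ is tight and $\{G(A(0,n))\}$ is not. It converges if and only if $\{\pi x(n,\0)\}$ is tight and, for every $\eta>0$, $\{G_\eta(A(0,n))\}$ is not.
\end{theo}
\begin{proof}
If the system converges, $\pi x(n,\0)$ converges in law and is tight. The conditions on the gaps then follow from Proposition \ref{pr-dich}.

Conversely, take a weak regime (Lemma \ref{le-weak}). By Proposition \ref{pr-dich} and \eqref{eq-unif}, $d(x(n,u),Z(n))$ a.s.\ vanishes for large $n$ in the first case, and tends to $0$ in the second. By stationarity, $\pi A(-n,0)\0\to Z(0)$ in probability. Hence $Z(0)$ is a.s.\ a measurable function of $(A(n))_{n<0}$. Evaluated on $\Omega$, this function is the required stationary regime.
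\end{proof}

\noindent{\bf Remark } Theorem \ref{th-ma} follows. Under condition II, some $A(-m,0)$ a.s.\ has a bounded image, and this image contains $A(-n,0)\0$ for $n\ge m$. So tightness is automatic, and a rank 1 product of positive probability gives coupling. Conversely, suppose that the system couples. Then a.s.\ $D_R(A(N,n))=0$ for large $n$, by \eqref{eq-unif}. So $A(0,n)$ eventually has rank 1 on the event $A(0,N)\R^k\subset\cB_R$.

\medskip
Assume now that $E|A(0)\0|<\infty$. The negative part of $G_\eta(A(0))$ is then integrable, and Kingman's theorem gives, a.s.,
\begin{equation}\label{eq-g}
\lim_n\frac{G_\eta(A(0,n))}n=\lim_n\frac{G_\eta(A(-n,0))}n=\sup_{N\ge1}\frac{E\,G_\eta(A(0,N))}N=:g_\eta .
\end{equation}
Tightness no longer has to be assumed.

\begin{theo}\label{th-main}
Let $\{A(n)\}$ be stationary and ergodic in $\cM$, with $E|A(0)\0|<\infty$. The following are equivalent.
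\begin{enumerate}
\item The system couples.
\item The system couples strongly and uniformly: there is a stationary regime $Z$ such that a.s., for every $R$, $\pi A(-n,0)\cB_R=\{Z\}$ for large $n$.
\item $E\,G(A(0,N))>0$ for some $N\ge1$.
\end{enumerate}
When they hold, the first time $T(R)$ at which $\pi A(0,n)\cB_R=\{Z\circ\theta^n\}$ satisfies $T(R)/R\to1/g_0$ a.s.\ as $R\to\infty$, with $1/\infty=0$.

The system converges if and only if, for every $\eta>0$, there is an $N\ge1$ with $E\,G_\eta(A(0,N))>0$.
\end{theo}
\begin{proof}
See the Appendix, \S\ref{ap-main}.
\end{proof}

\begin{exam}[alternating precedences]
In the model of \S\ref{ss-alt}, $A(0,2)$ is one of
\[
F'F=\begin{pmatrix}0&1\\ \eps&1\end{pmatrix},\qquad FF'=\begin{pmatrix}1&\eps\\2&0\end{pmatrix}.
\]
Both have gap $1$, so condition 3 holds with $N=2$.
\end{exam}

\begin{exam}
The moment assumption cannot be dropped from Theorem \ref{th-main}. Let $A(n)=\left(\begin{smallmatrix}0&\eps\\ b(n)&-1\end{smallmatrix}\right)$, with $b(n)\ge0$ i.i.d.\ and $Eb(0)=\infty$. Then $G(A(0))=1$. But $|A(-n,0)\0|\ge\max_{1\le l\le n}(b(-l)-l)$ tends to infinity a.s., so the system is not even tight.
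\end{exam}

If the coordinates of $A(0)\0$ are integrable, Kingman's theorem defines three constants by
\[
\gamma_1=\lim_n\frac{\max_ix_i(n,\0)}n,\qquad\underline\gamma=\lim_n\frac{\min_ix_i(n,\0)}n,\qquad\gamma_1+\gamma_2=\lim_n\frac{\Lambda_0(A(0,n))}n.
\]
The first two are classical \cite{MeCT}. We call $\gamma_2\in[-\infty,\gamma_1]$ the \emph{second Lyapunov exponent}.

\begin{coro}\label{co-exp}
If $A(0)\0$ is integrable, the system couples if and only if $\gamma_2<\underline\gamma=\gamma_1$. In that case $T(R)/R\to1/(\gamma_1-\gamma_2)$ a.s.
\end{coro}
\begin{proof}
We have $g_0=2\underline\gamma-\gamma_1-\gamma_2$, and tightness forces $\underline\gamma=\gamma_1$.
\end{proof}

For a fixed structure we recover Baccelli's comparison, and the case of equal exponents is decided as well. A \emph{source} is a component that receives no arc from another component.

\begin{coro}
Let the structure be fixed and the finite entries integrable. The system couples if and only if there is a single source $U$, some product of the $U$-blocks has rank 1 with positive probability, and $\lambda_K<\lambda_U$ for every other component $K$.
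\end{coro}
\begin{proof}
Suppose that the system couples, and let $U$ be a source. Its coordinates evolve on their own, so the $U$-block couples and $\lambda_U=\gamma_1$. This block has cyclicity 1, since otherwise a constant added to one cyclic class would never be forgotten. So it satisfies condition II, and Theorem \ref{th-ma} applies to it. Let $K\ne U$ have a circuit. The largest entries of the $U$-block and of the $K$-block of $A(0,n)$ form a regular quadruple, because no path leads from $K$ to $U$. Hence $\lambda_K\le\gamma_2<\gamma_1$. Every source has a circuit and exponent $\gamma_1$, so $U$ is the only one.

Conversely, $\gamma_1=\lambda_U$ by \eqref{eq-bac}. The $U$-block couples, and every node ends a path of length $k$ starting in $U$. So $\underline\gamma=\lambda_U$. Let $t$ be an a.s.\ finite time at which the $U$-block of $A(0,t)$ has rank 1. For $n>t$, take two optimal paths realizing a regular quadruple of $A(0,n)$. By the proof of Proposition \ref{pr-gap}(a), their positions at times $0$ and $t$ form a regular quadruple of $A(0,t)$. So one of them is outside $U$ at time $t$, and it stays outside. Applying \eqref{eq-bac} to the complement of $U$ gives $\gamma_2\le\max_{K\ne U}\lambda_K<\gamma_1$.
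\end{proof}

\subsection{Stability of event graphs}

Consider the model of \S\ref{ss-eg}. If all timings are bounded above, let $\bar A$ be the matrix of the essential suprema of the $A_{ij}(0)$. Let $\cC$ be its critical graph, the union of its circuits of maximal mean weight. We define subgraphs $\cR\subset\cS\subset\cC$ as follows. An arc $j\to i$ of $\cC$ belongs to $\cS$ if $P\{A_{ij}(0)=\bar A_{ij}\}>0$, and to $\cR$ if this probability is $1$.

\begin{theo}\label{th-eg}
In the model of \S\ref{ss-eg}, if some timing is unbounded above, the system couples. Otherwise it couples if and only if one of the following holds:
\begin{enumerate}
\item $\cR$ has no circuit;
\item all circuits of $\cR$ lie in one strongly connected component of $\cS$, and this component has cyclicity $1$.
\end{enumerate}
\end{theo}
\begin{proof}
See the Appendix, \S\ref{ap-eg}.
\end{proof}

For constant timings, $\cR=\cS=\cC$, and this is the classical condition called scs1-cyc1 in \cite{Ma}.

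\section{Converse Theorems}\label{se-conv}

\subsection{I.i.d.\ models}
When the matrices are i.i.d., $\pi x(n)$ is a Markov chain on $\PR$. The next two theorems recover coupling from properties of this chain alone. They need no moment and no condition on the structure.

\begin{theo}\label{th-ae}
Let $\{A(n)\}$ be i.i.d.\ in $\cM$. The system converges if and only if the chain has exactly one invariant probability $\nu$. In that case, let $S\subset\PR$ be the set of initial conditions whose trajectory a.s.\ coincides with the stationary regime after a finite time. Then $\nu(S)=1$. Moreover, either $S=\PR$, or there is an initial condition from which the chain a.s.\ never enters $S$.
\end{theo}

The chain is \emph{$\varphi$-irreducible}, for a nonzero measure $\varphi$, if every Borel set of positive $\varphi$-measure is visited with positive probability from every initial condition.

\begin{theo}\label{th-tv}
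Let $\{A(n)\}$ be i.i.d.\ in $\cM$. The following are equivalent.
\begin{enumerate}
\item The system couples.
\item The law of $\pi x(n,u)$ converges in total variation for every $u$, to a limit that does not depend on $u$.
\item The chain is $\varphi$-irreducible for some $\varphi$ and has an invariant probability.
\item The chain has a unique invariant probability $\nu$, and
\[
P\{x_i(n,u)-x_j(n,u)=t\}\longrightarrow\nu\{z:z_i-z_j=t\}
\]
for all $u,i,j$ and all $t$ for which the right side is positive.
\end{enumerate}
\end{theo}

Both theorems are proved in \S\ref{ap-iid}. By Theorem \ref{th-ma}, under condition II each of these four properties is equivalent to the memory loss property. Condition 4 shows that, once the invariant law is unique, only its atoms can obstruct coupling. If the differences $z_i-z_j$, $i\ne j$, have no atoms under $\nu$, the system couples.

\subsection{Finite models}
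For finitely many rational matrices under condition II, convergence implies coupling \cite[Theorem 7.1]{Ma}. Example 7.2 of \cite{Ma} shows that this fails for irrational entries, but its matrices are dependent. Independence does not restore the implication, and the failure cannot be detected.

\begin{theo}\label{th-und}
Consider i.i.d.\ sequences that are uniform on a finite set of $16\times16$ matrices with all entries in $\Z[\sqrt2]$ (none is $\eps$). Some of these systems converge without coupling. No algorithm decides whether such a system couples, even if it is known to converge.
\end{theo}
\begin{proof}
See the Appendix, \S\ref{ap-und}.
\end{proof}

With finite rational entries the question is decidable, because the products form a finite set up to additive constants (see \cite[\S9.2]{Ma}). The closest earlier result is due to Daviaud, Guillon and Merlet \cite{DGM}. They prove that it is undecidable whether a finitely generated semigroup of integer matrices, with $\eps$ entries allowed, has ultimate rank 1 in the sense of \cite{GIMM}.

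\section{Appendix}

\subsection{Loynes scheme and proof of Theorem \ref{th-main}}\label{ap-main}

Proposition \ref{pr-gap}(c) compares $|x(n)|$ with the workload of a single server queue. We can therefore follow Loynes \cite{Lo}.

\begin{lemm}\label{le-loynes}
If $E|A(0)\0|<\infty$ and $g_\eta>0$ for some $\eta\ge0$, then $\{\pi x(n,\0)\}$ is tight.
\end{lemm}
\begin{proof}
Choose $N$ with $E\,G_\eta(A(0,N))>0$. Set $C_l=A(-lN,-(l-1)N)$ and $S_l=G_\eta(C_1)+\dots+G_\eta(C_l)$, with $S_0=0$. Let $q=\lfloor n/N\rfloor$ and $u_n=A(-n,-qN)\0$. Applying Proposition \ref{pr-gap}(c) $q$ times gives
\[
|A(-n,0)\0|\le\max\Bigl(\max_{1\le l\le q}\bigl(|C_l\0|+\eta-S_{l-1}\bigr),\ |u_n|-S_q\Bigr).
\]
By \eqref{eq-sub} and integrability, $|C_l\0|=o(l)$ and $|u_n|=o(n)$ a.s. By Birkhoff's theorem for $\theta^{-N}$, which need not be ergodic, $S_l/l$ has an a.s.\ limit of positive mean. So the event $\{\sup_n|A(-n,0)\0|<\infty\}$ has positive probability. By \eqref{eq-sub}, if it holds at $\omega$, it holds at $\theta\omega$. Its probability is therefore 1. Finally, $A(-n,0)\0$ has the law of $x(n,\0)$.
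\end{proof}

\begin{proof}[Proof of Theorem \ref{th-main}]
If the system couples, Proposition \ref{pr-dich} gives $g_0>0$. If $g_0>0$, Lemma \ref{le-loynes} and Theorem \ref{th-gen} give coupling. By \eqref{eq-g}, conditions 1 and 3 are thus equivalent. The same argument, applied to all $\eta>0$, proves the statement on convergence.

Condition 2 implies 1 by stationarity. Assume 1 and 3. A.s., for every $R$ and all large $n$,
\[
G(A(-n,0))>R+|A(-n-1)\0|,
\]
since the right side is $o(n)$. Proposition \ref{pr-gap}(b) with $v=\0$ then gives
\[
\pi A(-n,0)\cB_R=\{\pi A(-n,0)\0\}=\{\pi A(-n-1,0)\0\}.
\]
The eventual value is $Z$, because $\pi A(-n,0)\0\to Z$ in probability. This proves 2.

It remains to estimate $T(R)$. By \eqref{eq-sub} and Kingman's theorem, $|x(n,\0)|/n$ converges a.s., and the limit is $0$ by tightness. If $G(A(0,n))>R\ge|Z|$, then $T(R)\le n$ by Proposition \ref{pr-gap}(b). If $G(A(0,n))+2|x(n,\0)|<R$, then $T(R)>n$ by Proposition \ref{pr-gap}(e). Take $n=\lfloor tR\rfloor$, first with $t>1/g_0$ and then with $0<t<1/g_0$, and let $R\to\infty$.
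\end{proof}

\subsection{Proof of Theorem \ref{th-eg}}\label{ap-eg}

Choose $p$ such that any two nodes are joined by a path of length $p$. The entries of $A(0,p)$ are finite, so Theorem \ref{th-ma} applies.

Step $t$ of a path $(i_0,\dots,i_n)$ uses the timings $\sigma_{i_{t+1}}(t)$ and $\tau_{i_{t+1}i_t}(t)$. Two paths that share a timing of step $t$ meet at time $t+1$. The entry $A(0,n)_{ij}$ is the weight of an optimal path from $j$ to $i$. We use the following observation: if all pairs of endpoints are joined by optimal paths that visit one node at one common time, then $A(0,n)$ has rank 1.

Suppose that a timing is unbounded above, and take $n=2p+1$. For large $K$, with positive probability, this timing exceeds $4nK$ at step $p$ while all other timings of steps $0,\dots,n-1$ lie in $[-K,K]$. Every optimal path then uses it, and $A(0,n)$ has rank 1.

Suppose now that all timings are bounded above. Let $\lambda$ be the maximal circuit mean of $\bar A$. There is a vector $v$ such that $\kappa_{ij}=\lambda-\bar A_{ij}+v_i-v_j$ vanishes on the arcs of $\cC$ and is positive on the other arcs (\cite{SSB}, \cite[Theorem 5.10]{GIMM}). The \emph{deficit} of a timing is its essential supremum minus its value. The \emph{cost} of a step is the $\kappa$ of its arc plus the deficits of its two timings. For given endpoints and length, the optimal paths are those of least cost.

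Fix $0<\delta<K$ such that the positive $\kappa_{ij}$ lie in $[\delta,K]$, and each nonconstant timing has a deficit in $[\delta,K]$ with positive probability. Put $K'=6pK+\delta$, and fix an integer $L>p+(k+1)(K'/\delta+1)$.

\medskip
\emph{Case 1: $\cR$ has no circuit.} Choose an elementary circuit of $\cC$ that minimizes the mean number $\rho$ of nonconstant timings per step. Then $\rho>0$, and every closed path of $\cC$ has mean at least $\rho$. Let $\Gamma$ run around this circuit for $n=3L$ steps. With positive probability, the total deficit of $\Gamma$ is less than $\delta$ and all other nonconstant timings of these steps have deficits in $[\delta,K]$. We work on this event.

Call a step \emph{cheap} if its arc is in $\cC$ and its nonconstant timings are all used by $\Gamma$. Other steps cost at least $\delta$. An optimal path costs at most $K'$, since one can join $\Gamma$ in $p$ steps and leave it $p$ steps before the end. So it has $k$ consecutive cheap steps among its first $L$ steps, and also among its last $L$. Such a run contains a circuit of $\cC$, hence a nonconstant timing, which is used by $\Gamma$. The path therefore meets $\Gamma$ at some times $s\le L$ and $t\ge2L$.

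Between $s$ and $t$ it costs no more than $\Gamma$, so all its steps there are cheap. Its nonconstant timings on this interval thus form a subset of those of $\Gamma$. If the subset were proper, we could close both segments by the same piece of the circuit and obtain a closed path of $\cC$ with mean less than $\rho$. Hence every optimal path uses all the nonconstant timings of $\Gamma$ between times $L$ and $2L$. There is at least one, so $A(0,n)$ has rank 1.

\medskip
\emph{Case 2: $\cR$ has circuits, all in a component $H$ of $\cS$ of cyclicity 1.} Choose $q$ such that any two nodes of $H$ are joined in $H$ by a path of length $q$. Let $n=2L+2q$. With positive probability, all nonconstant timings of the first and last $L$ steps have deficits in $[\delta,K]$, and the arcs of $H$ cost $0$ during the $2q$ middle steps.

An optimal path again costs at most $K'$, by comparison with a path that waits on a circuit of $\cR$. In the first and last $L$ steps, arcs outside $\cR$ cost at least $\delta$. So the path is on a circuit of $\cR$ at some time $s\le L$, and at some time $t\ge L+2q$. Fix a node $h$ of $H$. Between $s$ and $t$, replace the path by one that follows the first circuit until time $L$, moves in $H$ through $h$ at time $L+q$, and follows the second circuit from time $L+2q$. The new segment costs $0$, so the new path is optimal. Thus $A(0,n)$ has rank 1.

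\medskip
\emph{Case 3: neither condition holds.} If two circuits of $\cR$ lie in different components of $\cS$, let $\Gamma$ and $\Gamma'$ run around them. Otherwise a circuit of $\cR$ lies in a component of cyclicity greater than 1. Then let $\Gamma$ run around it, and set $\Gamma'(t)=\Gamma(t+1)$. In both situations, $\cS$ cannot contain paths of length $n$ both from $\Gamma(0)$ to $\Gamma'(n)$ and from $\Gamma'(0)$ to $\Gamma(n)$. A.s., $\Gamma$ and $\Gamma'$ cost $0$ and every path of cost $0$ lies in $\cS$. Hence $(\Gamma(n),\Gamma(0),\Gamma'(n),\Gamma'(0))$ is regular for $A(0,n)$, for every $n$. No product has rank 1. \qed

\subsection{Proof of Theorems \ref{th-ae} and \ref{th-tv}}\label{ap-iid}

Here the matrices are i.i.d. The \emph{past} is $\sigma(A(n),n<0)$ and the \emph{future} is $\sigma(A(n),n\ge0)$. The first lemma combines Furstenberg's martingale (see \cite{BL}) with the convexity of the norm.

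\begin{lemm}\label{le-sync}
If the chain has a unique invariant probability $\nu$, the system converges. Its stationary regime is past measurable and has law $\nu$.
\end{lemm}
\begin{proof}
Let $X$ be a past measurable initial condition. Its trajectory stays within its initial distance of a trajectory started from $\nu$, so it is tight. The chain is Feller. By uniqueness, the Ces\`aro means of the laws of $\pi x(n,X)$ converge weakly to $\nu$.

Let $\nu_m$ be the image of $\nu$ under $A(-m,0)$. For bounded continuous $f$, $\nu_m(f)$ is a bounded martingale. Hence $\nu_m$ a.s.\ converges weakly to a past measurable random probability $\nu_\omega$. Its mean is $\nu$, and $A(0)$ maps $\nu_\omega$ to $\nu_{\theta\omega}$.

Let $\psi(t)=\sqrt{1+t^2}$, and $\psi_M=\min(\psi,M)$ for an integer $M\ge2$. Set
\[
\Phi(\omega,y)=\int\psi_M(d(y,w))\,\nu_\omega(dw),\qquad c=E\int\Phi(\omega,y)\,\nu_\omega(dy).
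\]
Define $\Phi_m$ like $\Phi$, with $\nu_m$ in place of $\nu_\omega$. Weak convergence is uniform over uniformly bounded $1$-Lipschitz functions, so $\delta_m=E\sup_y|\Phi_m-\Phi|\to0$.

Since the matrices do not increase distances, $a_n=E\,\Phi(\theta^n\omega,x(n,X))$ is nonincreasing. By independence, $|a_n-E\,h_m(x(n-m,X))|\le\delta_m$ for $n\ge m$, where
\[
h_m(y)=E\int\psi_M\bigl(d(A(-m,0)y,A(-m,0)w)\bigr)\,\nu(dw).
\]
The function $h_m$ is bounded and continuous. Taking Ces\`aro means gives $|\lim a_n-\nu(h_m)|\le\delta_m$. Also $\nu(h_m)=E\iint\psi_M(d)\,d\nu_m\,d\nu_m\to c$. Therefore
\begin{equation}\label{eq-an}
E\,\Phi(\omega,X)=a_0\ge\lim_na_n=c .
\end{equation}
Choose $X$ in a countable dense set, so as to nearly minimize $\Phi(\omega,\cdot)$. We obtain $E\inf_y\Phi(\omega,y)\ge c$. By the definition of $c$, a.s.\ every point of the support of $\nu_\omega$ minimizes $\Phi(\omega,\cdot)$, and this holds for all $M$.

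Suppose that this support contains two points $z\ne z'$, and let $y=(z+z')/2$. Then $2\Phi(\omega,y)\ge\Phi(\omega,z)+\Phi(\omega,z')$. Let $M\to\infty$, the combined integrand being bounded by $d(z,z')$:
\[
\int\bigl[2\psi(d(y,w))-\psi(d(z,w))-\psi(d(z',w))\bigr]\,\nu_\omega(dw)\ge0 .
\]
The integrand is continuous, and it is nonpositive by convexity. At $w=z$ it is negative, because $\psi$ is strictly convex. This is a contradiction.

So $\nu_\omega$ is the Dirac mass at a point $Z(\omega)$, which is a stationary regime, and $c=1$. With $X=u$, \eqref{eq-an} shows that $d(x(n,u),Z\circ\theta^n)\to0$ in probability. This distance is nonincreasing, so the convergence is a.s.
\end{proof}

Until the end of the proof of Lemma \ref{le-sing}, we assume that $\nu$ is unique. We build $z(n)$ and $B(n)$ from the regime $Z(n)=Z\circ\theta^n$, and we write $z=z(0)$. The entries of $B(0,n)$ are nonpositive, each row contains a zero, and the maximum of each column is nonincreasing in $n$. Let
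\[
J=\{j:\ \text{column $j$ of $B(0,n)$ contains a zero for every $n$}\}.
\]
On $J$, the regime built from the past can also be computed from the future. Such a matching of backward and forward solutions is familiar for the random Burgers equation \cite{EKMS}. Here it produces atoms.

\begin{lemm}\label{le-J}
A.s., the following hold.
\begin{enumerate}
\item[(a)] For all $i,j\in J$, the value of $z_i-z_j$ is an atom of its law.
\item[(b)] There are random $t<\infty$ and $\delta>0$ such that $B(0,t)y$ is a constant vector whenever $|y|\le\delta$ and $y$ is constant on $J$.
\end{enumerate}
\end{lemm}
\begin{proof}
(a) Let $j\in J$. The vector $B(0,n)c_j^1$ has coordinates $\max(B(0,n)_{lj},-1)$, and their maximum is $0$. By \eqref{eq-B} and \eqref{eq-unif}, $|B(0,n)c^1_j|\to0$. Hence $B(0,n)_{1j}\to0$. So on the event $\{i,j\in J\}$,
\[
z_i-z_j=\lim_n\bigl(A(0,n)_{1j}-A(0,n)_{1i}\bigr).
\]
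Let $V$ be this limit where it exists in $\R$, and $0$ elsewhere. It is future measurable, hence independent of $z_i-z_j$. By Fubini's theorem, $z_i-z_j$ a.s.\ does not coincide with $V$ outside its own atoms.

(b) Choose $t\ge1$ and $\delta>0$ such that all entries of $B(0,t)$ in the columns outside $J$ are at most $-\delta$. Each row then has a zero in a column of $J$. If $y=a$ on $J$ and $|y|\le\delta$, every coordinate of $B(0,t)y$ equals $a$.
\end{proof}

\begin{lemm}\label{le-atoms}
Let $X$ be independent of the matrices. Suppose that
\[
P\{x_i(n,X)-x_j(n,X)=t\}\to P\{z_i-z_j=t\}
\]
for all $i,j$ and all atoms $t$ of $z_i-z_j$. Then a.s.\ $\pi x(n,X)=Z\circ\theta^n$ for large $n$.
\end{lemm}
\begin{proof}
Let $y(n)=x(n,X)-z(n)$, so that $|y(n)|\to0$ a.s. Fix $i,j$. Put $U_n=x_i(n,X)-x_j(n,X)$ and $V_n=z_i(n)-z_j(n)$. For an atom $t$ and any $s>0$,
\[
P\{U_n=t\ne V_n\}\le P\{|U_n-V_n|>s\}+P\{0<|V_0-t|\le s\}.
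\]
So the left side tends to $0$. Since $P\{U_n=t\}-P\{V_n=t\}\to0$, we also have $P\{V_n=t\ne U_n\}\to0$. Sum over the atoms, using dominated convergence. By Lemma \ref{le-J}(a), $P\{i,j\in J\circ\theta^n,\ U_n\ne V_n\}\to0$.

Thus, with probability tending to 1, $y(n)$ is constant on $J\circ\theta^n$ and $|y(n)|\le\delta\circ\theta^n$. On this event, Lemma \ref{le-J}(b) and \eqref{eq-B} show that the two trajectories merge at a later time.
\end{proof}

\begin{lemm}\label{le-sing}
We have $\nu(S)=1$. If $S\ne\PR$, there is an initial condition from which the chain a.s.\ never enters $S$.
\end{lemm}
\begin{proof}
The hypothesis of Lemma \ref{le-atoms} holds trivially when $X$ has law $\nu$. By Fubini's theorem, $S$ is a Borel set and $\nu(S)=1$.

For $w\in\R^k$ and $I\subset\{1,\dots,k\}$, define
\[
I(n)=\{i:\ x_i(n,w)=A(0,n)_{ij}+w_j\text{ for some }j\in I\}.
\]
We have $i\in I(n+1)$ if and only if $x_i(n+1,w)=A_{il}(n)+x_l(n,w)$ for some $l\in I(n)$. So $(\pi x(n,w),I(n))$ is a Markov chain. The empty set and the full set are absorbing for its second component. Let $q(w,I)$ be the probability that neither is ever reached.

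Suppose that $S\ne\PR$. Then $(F_0)$ fails, by \eqref{eq-unif}. By Proposition \ref{pr-dich}, $G(B(0,n))=0$ a.s.\ for all $n$. So $B(0,n)$ has a regular quadruple whose entries $(i,j)$ and $(i',j')$ are zero. Hence one of its columns contains both a zero and a negative entry. The zeros of column $j$ form the set $I(n)$ started from $(z,\{j\})$. By absorption, and since there are finitely many columns, some fixed $j$ has a probability $\alpha>0$ that this set is never absorbed.

On that event $q(z(n),I(n))\to1$, by L\'evy's zero-one law. Since $Z(n)$ has law $\nu$, Fatou's lemma gives $\nu\{\max_Iq(\cdot,I)>1-s\}\ge\alpha$ for every $s>0$. So $\nu\{\max_Iq(\cdot,I)=1\}\ge\alpha$. By invariance, from $\nu$-almost every point the chain a.s.\ stays in $S$. We can therefore choose $w$ with this last property and $I$ with $q(w,I)=1$.

Let $u=w$ on $I$ and $u=w-1$ elsewhere. Then $x_i(n,u)=x_i(n,w)$ exactly for $i\in I(n)$. So a.s.\ the two projective trajectories never merge. Trajectories started from two points of $S$ merge a.s. By the Markov property of the pair, $\pi x(n,u)$ a.s.\ never enters $S$.
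\end{proof}

\begin{proof}[Proof of Theorem \ref{th-ae}]
If the system converges, the law of $\pi x(n,u)$ tends weakly to that of $Z$ for every $u$. Since the chain is Feller, this law is invariant and is the only invariant one. The other assertions are Lemmas \ref{le-sync} and \ref{le-sing}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-tv}]
Clearly 1 implies 2. Under 2, the limit $\nu$ is the unique invariant probability. So 4 holds, and 3 holds with $\varphi=\nu$. Lemmas \ref{le-sync} and \ref{le-atoms} show that 4 implies 1.

Assume 3, and let $\nu$ be invariant. From $\nu$-almost every point, the chain a.s.\ avoids any given $\nu$-null set. Hence $\varphi\ll\nu$. Two distinct invariant probabilities would yield two mutually singular ones, by the Jordan decomposition of their difference. So $\nu$ is unique. By Theorem \ref{th-ae}, $\nu(S)=1$, and so $\varphi(S)>0$. Thus $S$ can be reached from every point, and Theorem \ref{th-ae} forces $S=\PR$.
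\end{proof}

\subsection{Proof of Theorem \ref{th-und}}\label{ap-und}

We simulate counters and penalize faulty runs, as is done for weighted automata in \cite{ABK}. Irrational translations, which appear in \cite[Example 7.2]{Ma}, keep the simulation in a bounded set.

\medskip
\emph{Counters.} Consider an automaton with finitely many states, labelled by integers, and two counters in $\Z$. A transition may require some counters to be zero, and it then adds a fixed vector to them. It is undecidable whether the configuration $(f,0,0)$ can be reached from $(0,0,0)$, where the first coordinate is the state and $f$ is a final state with no outgoing transition.

Indeed, halting is undecidable for programs with one positive integer register that can multiply by constants, and divide by constants with a branch on divisibility \cite[\S14.2]{Mi}. Store the register $N$ as $(N,0)$. Use a loop adding $(-a,b)$, left by a zero test on the first counter, and then a loop adding $(1,-1)$, left by a zero test on the second. This can be completed if and only if $a$ divides $N$, and it yields $(bN/a,0)$. To certify that $a$ does not divide $N$, subtract a guessed nonzero remainder, run these loops with $b=a$, and add the remainder back. A first transition loads the input, and a last loop empties the first counter.

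We may assume that no transition enters the state $0$. We add a separate branch from $0$ to $f$ that increments the first counter at least once and arbitrarily often. This does not change the answer, and $(f,n,0)$ is now reachable for every $n\ge1$.

\medskip
\emph{Bounded registers.} An \emph{instruction} is a box $\prod_{s=0}^2[l_s,h_s]\subset\R^3$ together with a vector $v\in\R^3$. Take a transition $q\to q'$ adding $(a_1,a_2)$. Its box is $\{q\}\times I_1\times I_2$, where $I_s=\{0\}$ if counter $s$ is tested and $I_s=[-1,1]$ otherwise. We create one instruction for each $v=(q'-q,v_1,v_2)$ with $v_s\in(a_s\sqrt2+\Z)\cap[-1,1]$.

A word of instructions moves a point $r$, started at the origin, by adding the successive vectors. It is \emph{legal} if each instruction is applied at a point of its box. If $n_s$ is the sum of the increments $a_s$ so far, then $r_s\equiv n_s\sqrt2$ modulo 1. So $r_s=0$ implies $n_s=0$. Conversely, any run of the automaton can be followed legally with $r_s$ equal to the fractional part of $n_s\sqrt2$. Hence a legal word ends at $r^*=(f,0,0)$ if and only if this configuration is reachable. Thanks to the added branch, there are always legal words ending arbitrarily close to $r^*$.

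\medskip
\emph{Matrices.} Let the integer $H\ge1$ bound the absolute values of $f$ and of all the $l_s,h_s,v_s$. We use eight indices: $o$, $p$, and $s^+,s^-$ for $s=0,1,2$. To an instruction $a$ we associate the matrix $U_a$ with entries
\[
U_{oo}=U_{po}=U_{pp}=0,\qquad U_{ps^+}=-h_s,\qquad U_{ps^-}=l_s,\qquad U_{s^\pm s^\pm}=\pm v_s,
\]
and $-5H$ elsewhere. For a word $w$, let $U_w$ be the product, first letter on the right, and let $x=U_w\0$.

If $w$ is legal and ends at $r$, then $\|r\|_\infty\le2H$, and by induction $x_o=x_p=0$ and $x_{s^\pm}=\pm r_s$. The first illegal instruction makes $x_p>x_o$. This inequality persists, because the next value of $x_o$ is at most $\max(x_o,\max_jx_j-5H)$, and that of $x_p$ is at least $\max(x_p,\max_jx_j-H)$.

Define row vectors $\xi$ and $\zeta$ as follows. Set $\xi_o=\xi_p=0$ and $\xi_{s^\pm}=\mp r^*_s$. Set $\zeta_o=0$, and $\zeta_j=\xi_j-1$ for $j\ne o$. Then $\zeta x=\max(x_o,\xi x-1)$. Put $e(w)=\xi x-\zeta x$. For a legal word, $e(w)=\min(1,\|r-r^*\|_\infty)$. For an illegal word, $e(w)\ge\min(1,x_p-x_o)>0$. So $\inf_we(w)=0$, and the infimum is attained if and only if $(f,0,0)$ is reachable.

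Let $U_*$ and $V_*$ be the $8\times8$ matrices with all rows equal to $\xi$ and to $\zeta$, respectively. Our finite set consists of the matrices
\[
C_a=\begin{pmatrix}U_a&U_a-1\\U_a-1&U_a\end{pmatrix}\qquad\text{and}\qquad C_*=\begin{pmatrix}U_*&V_*\\V_*&U_*\end{pmatrix},
\]
where $1$ is subtracted from every entry. The image of $C_*$ consists of vectors that are constant on each of the two blocks. Write such a vector as $(t_0,t_1)$. For every word $w$, including the empty one, $C_*C_w$ maps it to
\[
\bigl(\max(\xi x+t_0,\zeta x+t_1),\ \max(\zeta x+t_0,\xi x+t_1)\bigr).
\]
In other words, $t_0-t_1$ is replaced by the nearest point of $[-e(w),e(w)]$.

So the projective image of $C_*C_wC_*$ has diameter at most $2e(w)$. For every $\eta>0$, some product therefore has $G_\eta=+\infty$, and the system converges by Theorem \ref{th-main}. If some $e(w)$ is zero, this product has rank 1 and the system couples.

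Conversely, if the system couples, some product $C$ has rank 1 by Theorem \ref{th-ma}. Then so does $C_*C$, which is a product of factors $C_*C_w$. Its action on $t_0-t_1$ is the projection onto the smallest of the corresponding intervals. This action is constant, so some $e(w)$ is zero. Hence the system always converges, and it couples exactly when $(f,0,0)$ is reachable. \qed

\end{document}
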